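# EXACT INFERENCE, THE BOOTSTRAP, AND NEURAL NETWORK MODELING WITH APPLICATION TO MARKET EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that bootstrap tests for the irrelevance of network inputs can be replaced, at no asymptotic cost, by tests whose level is guaranteed at every sample size. The guarantee needs bounded data and a martingale null hypothesis, but not identification, independence or stationarity. Each test is built from bets placed in real time. For the hypothesis of market efficiency and any fixed architecture with unrestricted weights, one trading rule attains in every stationary ergodic market the local power that the bootstrap has in independent samples. The bootstrap test itself can fail. Its statistic stays bounded in all efficient markets if and only if the hidden units can be learned online at the root-$n$ rate, and with one logistic unit it can reject a true null with probability tending to one. Finally, every asymptotically valid test of market efficiency is matched in local power, in almost every market, by a trading rule with exact level.

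## 1. INTRODUCTION

A trained neural network nearly always appears to make some use of each input it is given. Whether this reflects more than sampling variation is a question for a statistical test. White & Racine (2001) supplied such tests, based on partial derivatives and on comparisons of networks. They proved that the bootstrap delivers the asymptotic critical values when the data are independent and the optimal weights are identified.

Their application to exchange rates shows why one wants more. Returns are dependent, so the authors appeal to a martingale difference property. Under their null hypothesis the best network is constant, so its weights are not identified. They find that the market changes over time, which puts stationarity in doubt. They also read in-sample rejections as evidence of information that a forecaster could exploit.

This last step touches an old dispute. Since Meese & Rogoff (1983), many economists have trusted only evidence obtained out of sample. Inoue & Kilian (2004) reply that the usual out-of-sample tests waste power. A similar choice arises for networks. Horel & Giesecke (2020) use the whole sample and rely on asymptotic theory, while Dai, Shen & Pan (2021) hold data out. Wasserman, Ramdas & Balakrishnan (2020) obtain finite-sample validity without regularity conditions, but their tests are conservative.

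We show that, to first order, no such choice has to be made. Say that a test has *exact level* $\alpha$ if its null rejection probability is at most $\alpha$ at every sample size. There are four results.

1. The derivative test of White and Racine has a counterpart with exact level. The two agree asymptotically for every regular stationary ergodic process (Theorem 2.2).
2. For market efficiency, a trading rule has exact level and the full Gaussian power in every stationary ergodic market. In a given market, the bootstrap test is asymptotically valid if and only if it agrees with this rule (Theorem 2.3).
3. The bootstrap can be invalid. We characterize the networks whose test statistic stays bounded, and show that no growing bound on the weights is slow enough to be safe (Theorems 3.1 and 3.2).
4. No valid test of market efficiency, however constructed, has a local power advantage over real-time trading, apart from a null set of markets (Theorem 4.1).

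The closest earlier results known to us concern independent data. Romano & Wolf (2000) combine exact level with asymptotic efficiency for a bounded mean, and Derumigny, Girard & Guyonvarch (2025) treat linear regression. Koning & van Meer (2025) turn a test that is already valid into a sequential one.

Several of our tools are borrowed. Replicating Gaussian payoffs is how Shafer & Vovk (2001) prove the central limit theorem. Hedging against a budget of realized variance is due to Bick (1995) and Mykland (2000). Keeping one account for each candidate parameter follows Waudby-Smith & Ramdas (2024).

The new difficulty is that ergodicity provides no rate of convergence. It does not even provide the functional limit theorem that Hansen (1996) and Koul & Stute (1999) obtain under mixing or smoothness conditions. Our constructions need neither.

Section 2 constructs the tests. Section 3 examines the failure of the bootstrap, and Section 4 treats arbitrary tests of market efficiency. Section 5 concludes. All proofs are in the Mathematical Appendix.

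## 2. TESTS WITH EXACT LEVEL

**2.1. Accounts and the Replication of Gaussian Tests.** We observe $Z_t=(Y_t,X_t)$, $t=1,\dots,n$, with real targets $Y_t$ and Euclidean inputs $X_t$. Put $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and fix $\alpha\in(0,1)$. A test is a statistic in $[0,1]$, read as the probability of rejection.

An *account* on payoff vectors $\xi_t$ is a sequence $K_t=K_{t-1}+\lambda_t^T\xi_t$. The position $\lambda_t$ is fixed before date $t$, and $K_t\ge0$ for all possible data. If the payoffs are martingale differences and the initial capital is at most $\alpha$, then $EK_n\le\alpha$. The test $\min(1,K_n)$ therefore has exact level $\alpha$. To avoid randomization one may reject when $K_n\ge1-\eta$, which has level $\alpha/(1-\eta)$.

We use two kinds of account. The *exponential bet* applies to payoffs in $[-1,1]^d$ on $\ell$ dates. It divides the stake equally among the $2d$ choices of a coordinate $i$ and a sign, and multiplies each part by $1\pm\xi_{ti}/(2\sqrt\ell)$ at each date. Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, the stake grows by a factor of at least

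$$\frac1{2d}\exp\Big(\frac12\Big\|\ell^{-1/2}\sum_t\xi_t\Big\|_\infty-\frac14\Big).\tag{1}$$

The second kind replicates a Gaussian test. Call the first $m=\lceil\sqrt n\rceil$ observations the *pilot*, and put $\delta=n^{-1/12}$. We write $\preceq$ for the positive semi-definite order.

**Lemma 2.1:** *Let $g:\mathbb R^d\to[0,1]$ be Borel and let the "budget" $B$ be positive semi-definite. Both may depend on the pilot. Suppose $|\xi_t|\le\rho$ and $\epsilon\equiv\rho^3n^{-1/4}\le1$. Put*

$$S_t=n^{-1/2}\sum_{m<s\le t}\xi_s,\qquad V_t=n^{-1}\sum_{m<s\le t}\xi_s\xi_s^T,$$

$$u(s,V)=Eg\big(s+N(0,B+2\delta^2I-V)\big).$$

*Let $\tau$ be the first date at which $V_t\preceq B$ fails, or $n$ if there is none. Start with $H_m=u(0,0)+\epsilon$ and hold $\lambda_t=n^{-1/2}\nabla_su(S_{t-1},V_{t-1})$ for $m<t\le\tau$, and nothing afterwards. Then for every data sequence and $m\le t\le n$, the wealth satisfies*

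$$H_t\ge u(S_{t\wedge\tau},V_{t\wedge\tau})\ge0.\qquad\square$$

We call $B+2\delta^2I-V_{t\wedge\tau}$ the *remaining covariance*. If it is small at the end, the account pays about $g(S_\tau)$. Its cost is about the Gaussian expectation of $g$.

**2.2. Tests Based on Partial Derivatives.** Let $f(x,w)$ be the network output and $l(z,w)$ the training loss. Let $I_0$ index the inputs in question, put $f_i=\partial f/\partial x_i$, and let $\nabla$ denote differentiation in $w$.

**Assumption A.1:** The weight space $W\subset\mathbb R^p$ is compact. On a neighborhood of $W$, the measurable functions $l$ and $f_i$ have three and two continuous derivatives in $w$, respectively. These functions and derivatives are uniformly bounded. The loss is scaled so that $0\le l\le1$ and $|\nabla l|\le1$.

This holds for least squares with bounded data and smooth activations. The null hypothesis is the following.

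**$H_0$:** There is $w^*\in W$ such that for each $t$, almost surely, $w^*$ minimizes $E[l(Z_t,w)\mid\mathcal F_{t-1}]$ over $W$ and $f_i(X_t,w^*)=0$ for $i\in I_0$.

For iid data this is the hypothesis of White and Racine, except that $w^*$ need not be unique or interior. The network may be misspecified. For time series and squared error loss, the minimization holds whenever $f(X_t,w^*)$ is the mean of $Y_t$ given $X_t$ and the past. No other restriction is placed on the process.

The next condition is needed only to compare our test with theirs.

**Assumption A.2:** The process is stationary and ergodic and satisfies $H_0$. The vector $w^*$ is interior and is the unique minimizer of $El(Z_t,w)$. At $w^*$, the matrices $A^*=E\nabla^2l$ and $B^*=E\nabla l\nabla l^T$ are nonsingular, and $M^*=\sum_{i\in I_0}E\nabla f_i\nabla f_i^T\ne0$.

Their statistic is $D_n=\sum_{t\le n}\sum_{i\in I_0}f_i(X_t,\hat w_n)^2$, where $\hat w_n$ minimizes the sample loss. Under A.2 its limit law is that of $|LN(0,B^*)|^2$, with $L=M^{*1/2}A^{*-1}$. Let $c_\alpha$ be the $1-\alpha$ quantile of this law.

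Our test has five steps.

1) Train the network on the pilot to obtain $\tilde w$. Let $\hat A,\hat B,\hat M$ be the pilot averages at $\tilde w$, and put $\hat L=\hat M^{1/2}\hat A^+$, where $+$ denotes the pseudoinverse. Let $\hat c$ be the least $c\ge0$ with
$$P\big(|\hat LN(0,\hat B+2\delta^2I)|^2>c\big)\le\alpha-n^{-1/4}-2/n.$$
If the right side is not positive, do not reject.

2) For each interior $w$, let $H(w)$ be the account of Lemma 2.1 with payoffs $\nabla l(Z_t,w)$, budget $\hat B$ and $g(s)=1\{|\hat Ls|^2>\hat c\}$.

3) Divide $H(w)$ into shares $2^{-j}H(w)$, $j\ge1$. Put $\ell_j=\lceil n8^{-j}\rceil$ and
$$e_t=\Big\|n^{-1}\sum_{m<s\le t}\big(\nabla^2l(Z_s,\tilde w)-\hat A\big)\Big\|.$$
Share $j$ is *withdrawn* at the first date $t\le n-\ell_j$ with $e_t>8^{-j}$, if there is one. It is then held in cash and placed on the exponential bet for the last $\ell_j$ payoffs.

4) Place $1/n$ on the exponential bet for all $n$ payoffs $\nabla l(Z_t,w)$. Multiply another $1/n$ by $1+[l(Z_t,w)-l(Z_t,\tilde w)]/(2\sqrt n)$ at each date $t>m$. For boundary points $w$, make only this last bet.

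5) Let $K(w)$ be the total final wealth. With $\hat W_0=\{w\in W:f_i(X_t,w)=0\text{ for }t\le n,\ i\in I_0\}$, put
$$\varphi_n=\min\Big(1,\inf_{w\in\hat W_0}K(w)\Big).$$

Step 3 is what makes rates unnecessary. An error in $\hat A$ can mislead the account of a weight vector some distance from $w^*$. The share withdrawn when that error appears is enough to reject such a vector outright.

**Theorem 2.2:** *Suppose Assumption A.1 holds.*

*(a) Under $H_0$, $E\varphi_n\le\alpha$ for every $n$.*

*(b) If A.2 holds and $c_n\to c_\alpha$ in probability, then $\varphi_n-1\{D_n>c_n\}\to0$ in probability. The same is true under every contiguous sequence of alternatives.*

*(c) If the process is stationary and ergodic and every minimizer $w$ of $El(Z_t,w)$ has $\sum_{i\in I_0}Ef_i(X_t,w)^2>0$, then $\varphi_n\to1$ in probability.* $\square$

Under the conditions of White and Racine, their bootstrap critical value can serve as $c_n$. For bounded data, their test can thus be given exact level without changing its decisions in large regular samples.

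**2.3. Tests Based on Comparing Networks.** Now let $Y_t$ be a return, with $X_t$ known before it is realized. Market efficiency is the hypothesis

$$E(Y_t\mid X_t,\mathcal F_{t-1})=0\quad\text{for all }t.\tag{2}$$

All inputs are then irrelevant, and A.2 fails. From here on we assume $|Y_t|\le1$. An *efficient market* is a stationary ergodic process satisfying (2).

**Assumption B.1:** Network output is $\beta^T\phi(x,\gamma)$, where the last hidden layer $\phi$ is measurable with values in $[-1,1]^q$. The hidden weights range over a countable set $\{\gamma_1,\gamma_2,\dots\}$.

For continuous activations one may take all rational weights. Put $\phi_j=\phi(\cdot,\gamma_j)$, and let $\mathcal H$ be the class of all coordinates of the $\phi_j$. Let $G_Q$ be the centered Gaussian process on $\mathcal H$ with covariance $\int hh'\,dQ$.

**Assumption B.2:** With $Q$ ranging over finitely supported probability measures, the function

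$$\omega(\eta)=\sup_QE\sup\{G_Q(h)-G_Q(h'):\|h-h'\|_{L_2(Q)}<\eta\}$$

is bounded and tends to zero as $\eta\to0$.

Giné & Zinn (1991) show that B.2 is equivalent to the central limit theorem for $\mathcal H$ holding uniformly over iid laws. It is satisfied by every fixed architecture with logistic, hyperbolic tangent or piecewise linear activations and unrestricted weights, since these have finite pseudo-dimension (Macintyre & Sontag (1993)).

We compare the best network with the random walk forecast, using a fixed decay $\kappa>0$ on the output weights:

$$T_n=\sum_tY_t^2-\inf_{\beta,j}\Big\{\sum_t(Y_t-\beta^T\phi_j(X_t))^2+n\kappa|\beta|^2\Big\}=\sup_jU_{nj}^T\Omega_{nj}U_{nj},$$

where

$$U_{nj}=n^{-1/2}\sum_{t\le n}Y_t\phi_j(X_t),\qquad\Omega_{nj}=\Big(n^{-1}\sum_{t\le n}\phi_j(X_t)\phi_j(X_t)^T+\kappa I\Big)^{-1}.$$

The bootstrap resamples the pairs $Z_t$ and replaces $U_{nj}$ by $U_{nj}^*-U_{nj}$. Let $c_n^*$ be the resulting $1-\alpha$ quantile and let $\chi_n=1\{T_n>c_n^*\}$.

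In an efficient market, let $\Omega_j$ be the population version of $\Omega_{nj}$. Let $(G_j)$ be centered Gaussian with the covariances of $(Y_t\phi_j(X_t))$. Call the market *nondegenerate* if some $G_j$ is not identically zero. In this subsection $c_\alpha$ is the $1-\alpha$ quantile of $\sup_jG_j^T\Omega_jG_j$.

A *direction* $a_t$ is a bounded Borel function of $X_t$ and finitely many lags of $Z_t$, taken as zero until those lags are available. It defines a local alternative $P_{n,a}$ through the likelihood ratio

$$\Lambda_{n,a}=\prod_{t\le n}(1+a_tY_t/\sqrt n).\tag{3}$$

Under $P_{n,a}$ the expected return is $a_t/\sqrt n$ times the null conditional variance.

The trading rule has three steps.

1) Put $J=\lceil n^{1/20}\rceil$. With independent standard normal scalars $z_t$ and vectors $z_j'$, set
$$\hat G_j=m^{-1/2}\sum_{t\le m}z_tY_t\phi_j(X_t)+\sqrt2\,\delta z_j'.$$
Choose $\hat c$ so that, given the pilot,
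$$P\Big(\max_{j\le J}\hat G_j^T\Omega_{mj}\hat G_j>\hat c\Big)=\alpha-J(Jq)^{3/2}n^{-1/4}-1/n.$$
If the right side is not positive, hold $\alpha$ in cash throughout.

2) For each $j\le J$, open the account of Lemma 2.1 with payoffs $(Y_t\phi_1(X_t),\dots,Y_t\phi_j(X_t))$. Its budget is their pilot second-moment matrix. Its function $g(s_1,\dots,s_j)$ is the indicator that $j$ is the *first* index $i$ with $s_i^T\Omega_{mi}s_i>\hat c$.

3) Place $1/n$ on the exponential bet for $(Y_t\phi_j(X_t))_{j\le J}$. Let $K_n$ be the total final wealth and put $\varphi_n=\min(1,K_n)$.

Every payoff is the return times a known quantity, so the rule amounts to a position in the currency. Accounts with large $j$ may fail to replicate their claims. None can lose more than its own capital, however, and their total capital is small.

**Theorem 2.3:** *Suppose Assumptions B.1 and B.2 hold.*

*(a) Under (2), $EK_n\le\alpha$ for every $n$, whether or not the process is stationary.*

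*(b) In every nondegenerate efficient market, $K_n$ converges in law to a Bernoulli variable with mean $\alpha$. For every direction $a$, with $\mu_j=E[a_tY_t^2\phi_j(X_t)]$,*

$$E_{n,a}\varphi_n\to P\Big(\sup_j(G_j+\mu_j)^T\Omega_j(G_j+\mu_j)>c_\alpha\Big).$$

*(c) In any such market, $\limsup E\chi_n\le\alpha$ if and only if $E|K_n-\chi_n|\to0$.*

*(d) If the process is stationary and ergodic and $E[Y_t\phi_j(X_t)]\ne0$ for some $j$, then $\varphi_n\to1$ almost surely.* $\square$

Part (c) gives a precise sense in which in-sample significance is exploitable. Wherever the 5% bootstrap test is valid, the trader asymptotically turns five cents into a dollar on just those samples where that test rejects. By contiguity this remains true under (3). The bootstrap is valid in iid markets, so the limit in (b) is its power function there.

## 3. EFFECTS OF UNRESTRICTED WEIGHTS ON THE BOOTSTRAP

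Theorem 2.3 leaves open whether the bootstrap is valid in every efficient market. One might expect so, since uniform laws of large numbers pass from iid to ergodic data (Adams & Nobel (2010), van Handel (2013)). The answer depends instead on

$$R_n=\sup_{x_1,\dots,x_n}E\sup_{h\in\mathcal H}\Big|\sum_{t\le n}r_th\big(x_t(r_1,\dots,r_{t-1})\big)\Big|.$$

Here the $r_t$ are independent fair signs, and each input may be any function of the earlier signs. This is the sequential Rademacher complexity of Rakhlin, Sridharan & Tewari (2015). It is $O(\sqrt n)$ exactly when $\mathcal H$ can be learned online, under absolute loss, with regret $O(\sqrt n)$. For binary units this means finite Littlestone dimension (Alon et al. (2021)).

**Theorem 3.1:** *Under Assumption B.1, $T_n=O_p(1)$ in every efficient market if and only if $R_n=O(\sqrt n)$. If this condition fails and B.2 holds, there is an efficient market whose returns are independent fair signs and in which $\limsup E\chi_n=1$.* $\square$

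The substance is the necessity: stationarity and ergodicity give no protection against an adversarial choice of inputs. The failure already occurs for one hidden unit and one lag.

**Theorem 3.2:** *Let $X_t=Y_{t-1}$, and let $\phi$ be a single logistic unit with rational weight and bias.*

*(a) There is an efficient market in which $E\chi_n\to1$.*

*(b) Let $\bar w_n\to\infty$, however slowly. Restrict the weight and bias to $[-\bar w_n,\bar w_n]$ in the statistic and in the bootstrap. There is an efficient market in which $\limsup E\chi_n=1$.* $\square$

In these markets the size of the return occasionally performs a long bisection search, a device familiar from online learning (Littlestone (1988)). In hindsight, a threshold at the end point of the search predicts well. Nobody could have known that threshold in time to use it.

White and Racine assume a compact weight space, so Theorem 3.2 does not contradict them. It shows that their martingale argument does not survive any growth of that space. In these same markets, the trading rule has exact level and the power stated in Theorem 2.3.

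## 4. APPLICATION: IN-SAMPLE EVIDENCE AND REAL-TIME PROFIT

Some other in-sample procedure might still outperform every trader. It could use any architecture, training algorithm or method of calibration. Our last result excludes this.

**Theorem 4.1:** *Let $\Pi$ be any Borel probability measure on the laws of efficient markets. Let $\chi_n$ be any sequence of tests with $\limsup E\chi_n\le\alpha$ in $\Pi$-almost every market. Then there are trading rules with final wealth $K_n\ge0$ such that:*

*(a) $EK_n\le\alpha$ for every $n$ and every process satisfying (2);*

*(b) in $\Pi$-almost every market, for every direction $a$,*

$$\liminf_nE_{n,a}\min(1,K_n)\ \ge\ \liminf_nE_{n,a}\chi_n.\qquad\square$$

The measure $\Pi$ may charge any countable list of markets and any countable list of parametric families at once. The rule depends on $\Pi$, but the guarantee in (a) holds for all martingale difference returns.

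The loss of local power found for familiar out-of-sample statistics is therefore a property of those statistics. Against the alternatives (3), it is not a cost of working out of sample.

## 5. CONCLUDING REMARKS

For bounded data, network tests can have exact level under arbitrary martingale dependence and still keep the asymptotic power of the bootstrap. For market efficiency they keep it even where the bootstrap fails. Some restriction on the tails is unavoidable (Bahadur & Savage (1956)).

The results have limits. Our tuning constants serve the proofs, and with them the tests need very large samples to have power. We have not studied finite-sample power or transaction costs, and the infimum in Section 2.2 is a global optimization. Hypothesis (2) excludes a constant drift.

Two theoretical questions remain. When some inputs are relevant and the weights are unidentified, we prove exact level and consistency but do not describe local power. We also do not know whether the null set in Theorem 4.1 can be removed for every test that is valid in all efficient markets.

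## MATHEMATICAL APPENDIX

The positive constants $c$ and $C$ may change from line to line. We use the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley (1961)). Anderson's inequality and Le Cam's third lemma are as in van der Vaart (1998). We also use the identity

$$E|K-\chi|=EK-E\chi+2E(\chi-K)^+.\tag{4}$$

**Proof of Lemma 2.1:** Fix $m<t\le\tau$ and put $y=\xi_t/\sqrt n$ and $x=|y|/\delta$. Since $\rho\le n^{1/12}$, we have $x\le1$. For $r\in[0,1]$, let $u_k(r)$ be the $k$th derivative of $u$ in the spatial direction $y$, evaluated at $(S_{t-1}+ry,\,V_{t-1}+r^2yy^T)$.

As $V_{t-1}\preceq B$, the covariance in the definition of $u$ is at least $\delta^2I$ along this path. Differentiating the Gaussian density $k$ times produces a Hermite polynomial of mean zero and norm $\sqrt{k!}$. Since $|g-\frac12|\le\frac12$, it follows that $|u_k|\le\frac12\sqrt{k!}\,x^k$ for $k\ge1$.

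The heat equation gives $u_k'=u_{k+1}-ru_{k+2}$. Hence $u_0'(0)=\lambda_t^T\xi_t$ and $u_0''=-2ru_3+r^2u_4$. Therefore

$$|u_0(1)-u_0(0)-\lambda_t^T\xi_t|\le\int_0^1(1-r)|u_0''|\,dr\le\frac{\sqrt6}6x^3+\frac{\sqrt6}{12}x^4\le x^3.$$

These errors sum to at most $n\rho^3/(\delta\sqrt n)^3=\epsilon$. $\square$

**Proof of Theorem 2.2:** The wealth is jointly Borel in $w$ and the data, so $\varphi_n$ is universally measurable.

(a) If $w^*$ is interior, its scores are martingale differences. The loss differences $l(Z_t,w^*)-l(Z_t,\tilde w)$, $t>m$, have nonpositive conditional means. Thus $K(w^*)$ is the final value of a sum of nonnegative supermartingales, with total initial capital at most $\alpha$. Also $w^*\in\hat W_0$ almost surely, so $\varphi_n\le K(w^*)$.

(c) By A.1 the ergodic theorem holds uniformly on $W$ for $l$ and $f_i^2$. By compactness, the expected loss on $\hat W_0$ eventually exceeds its minimum over $W$ by a fixed amount. The expected loss at $\tilde w$ tends to that minimum. The last bet of Step 4 therefore returns at least $n^{-1}e^{c\sqrt n}$, uniformly on $\hat W_0$.

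(b) Write $S_t(w),V_t(w),\tau(w)$ for the quantities in Lemma 2.1. Put $S_t^*=S_t(w^*)$ and $\Delta=w-w^*$. The uniform ergodic theorem and the usual expansion of the first-order conditions give

$$\tilde w-w^*=O_p(n^{-1/4}),\qquad D_n=|LS_n^*|^2+o_p(1).$$

Also $\hat L\to L$, $\hat B\to B^*$, $\hat c\to c_\alpha$ and $\max_te_t\to0$ in probability.

Fix $\eta>0$ and let $\mathcal E=\{|LS_n^*|>\sqrt{c_\alpha}+3\eta\}$. We show that $\varphi_n\ge1-\eta$ on $\mathcal E$, outside an event of probability $2\eta+o(1)$. The limit law of $D_n$ is continuous, so part (a) and (4) then give the result. Convergence to zero in probability is preserved under contiguity. Statements below hold with probability tending to one unless a probability is given.

*Distant weights.* Take $r>0$ so small that the ball of radius $r$ about $w^*$ is interior, and $\nabla^2l(z,\cdot)$ varies on it by less than a quarter of the least singular value of $A^*$. For $|\Delta|\ge r$, the argument for (c) gives $K(w)\ge1$. For $n^{-1/2}\log^2n\le|\Delta|<r$,

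$$\Big|n^{-1/2}\sum_{t\le n}\nabla l(Z_t,w)\Big|\ge c\log^2n-O_p(1).$$

So (1) and the first bet of Step 4 give $K(w)\ge1$.

*Expansion for nearby weights.* From now on let $w\in\hat W_0$ and $\sqrt n|\Delta|<\log^2n$. All remainders are uniform in such $w$ and in $t$. Both $f_i(X_t,w)$ and $f_i(X_t,w^*)$ vanish, so the mean value theorem gives

$$|\hat L\hat A\Delta|=|\hat M^{1/2}\Delta|\le C|\Delta|\big(|\Delta|+|\tilde w-w^*|\big)=o_p(n^{-1/2}).$$

Taylor's theorem gives $S_t(w)=S_t^*+n^{-1/2}\sum_{m<s\le t}\nabla^2l(Z_s,\tilde w)\Delta+o_p(1)$. Since $\max_t|S_t^*|=O_p(1)$,

$$|\hat LS_t(w)-LS_t^*|\le C\sqrt n|\Delta|\,e_t+o_p(1).\tag{5}$$

Moreover $V_t(w)=(t/n)B^*+o_p(1)$. As $B^*$ is nonsingular, $\tau(w)/n\to1$ and the remaining covariance is $(1-t/n)B^*+o_p(1)$. Say that $w$ is *tracked to $t$* if the left side of (5) is at most $\eta$ at all dates up to $t$.

*Lower bounds on wealth.* By Doob's inequality there is $\zeta>0$ such that, with probability at least $1-\eta$, we have $|L(S_t^*-S_n^*)|\le\eta$ for all $t\ge(1-\zeta)n$. Work on this event and on $\mathcal E$.

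If $w$ is tracked to a date $t\ge(1-\zeta)n$, then $|\hat LS_{t\wedge\tau}(w)|>\sqrt{c_\alpha}+\eta$. Lemma 2.1 and Gaussian symmetry give $H_t(w)\ge1/2$. For $t=n$ the remaining covariance vanishes in the limit, so

$$H_n(w)\ge1-o_p(1)\quad\text{if }w\text{ is tracked to }n.\tag{6}$$

For $t<(1-\zeta)n$, Anderson's inequality gives $H_t(w)\ge P(|\hat LN(0,\zeta B^*/2)|^2>\hat c)$. This has a positive limit because $L\ne0$. Hence there is a constant $h_0>0$ with

$$H_t(w)\ge h_0\quad\text{if }w\text{ is tracked to }t.\tag{7}$$

*The final windows.* Chebyshev's inequality and $\sum j^{-2}<\infty$ give a constant $C_1$ such that, with probability at least $1-\eta$,

$$\Big|\ell_j^{-1/2}\sum_{t>n-\ell_j}\nabla l(Z_t,w^*)\Big|\le C_1j\quad\text{for all }j.$$

If $4^j\le\log^2n$, then $\ell_j\ge n/\log^3n$. By stationarity and the ergodic theorem in reverse time, the averages of $\nabla^2l(Z_t,w^*)$ over all these windows converge to $A^*$ simultaneously, in probability. Thus, when $4^j\le\sqrt n|\Delta|<4^{j+1}$,

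$$\Big|\ell_j^{-1/2}\sum_{t>n-\ell_j}\nabla l(Z_t,w)\Big|\ge c2^{j/2}-C_1j.\tag{8}$$

*Conclusion.* Fix a large $j_0$, depending on $\eta$ and the constants above. No share $j\le j_0$ is withdrawn, because $\max_te_t\to0$. By (6), every $w$ tracked to $n$ has

$$K(w)\ge(1-2^{-j_0})(1-o_p(1))\ge1-\eta.$$

By (5), this covers all $w$ with $\sqrt n|\Delta|<4^{j_0}$.

Otherwise $4^j\le\sqrt n|\Delta|<4^{j+1}$ for some $j\ge j_0$. The increments of $e_t$ are at most $C/n$. If share $j$ is never withdrawn, then $\max_te_t\le C8^{-j}$. The right side of (5) is then at most $C2^{-j}+o_p(1)$, so $w$ is tracked to $n$.

If share $j$ is withdrawn, the same bound shows that $w$ is tracked to the date of withdrawal. By (7), (8) and (1), that share ends with at least

$$c\,2^{-j}h_0\exp(c2^{j/2}-C_1j).$$

This exceeds one for all $j\ge j_0$ when $j_0$ is large. $\square$

Two lemmas prepare for the remaining proofs.

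**Lemma A.1:** *Let $\xi_t$ be bounded stationary ergodic martingale differences of fixed dimension. Use their pilot second-moment matrix as the budget in Lemma 2.1. Then $S_\tau-n^{-1/2}\sum_{t\le n}\xi_t$ and the final remaining covariance tend to zero in probability.*

**Proof:** The payoffs lie almost surely in the range of $B^*=E\xi_t\xi_t^T$, on which $B^*$ is positive definite. The budget tends to $B^*$, and $V_t=(t/n)B^*+o_p(1)$ uniformly in $t$. Hence $\tau/n\to1$ and $V_\tau\to B^*$. The pilot and the dates after $\tau$ contribute $o_p(1)$ to the normalized sum, by Doob's inequality. $\square$

**Lemma A.2:** *Under B.1 and B.2, in every nondegenerate efficient market, $\sup_jG_j^T\Omega_jG_j$ has a continuous, strictly increasing distribution function on $[0,\infty)$ that vanishes at zero. Both $c_n^*$ and the $\hat c$ of Section 2.3 converge to $c_\alpha$ almost surely.*

**Proof:** The covariances of finitely many functions under any probability measure are matched by a finitely supported one. So B.2 holds for all probability measures. For a measure of mass $v\le1$ the modulus is at most $\sqrt v\,\omega(\eta/\sqrt v)$, which tends to zero uniformly in $v$. Thus B.2 also holds for the class $\{yh(x)\}$.

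By Sudakov's inequality, $\mathcal H$ is totally bounded in $L_2(Q)$ for every $Q$. Theorem 1.3 of van Handel (2013) states that a separable, uniformly bounded class on a standard space, if totally bounded in every $L_1(Q)$, has finite $L_1(Q)$ bracketing numbers for every $Q$. Apply the ergodic theorem to the brackets. The sample means of $hh'$, $yh$ and $y^2hh'$ then converge almost surely, uniformly over $h,h'\in\mathcal H$. In particular $\Omega_{nj}\to\Omega_j$ uniformly in $j$.

The Gaussian processes with covariances $n^{-1}\sum_tY_t^2h(X_t)h'(X_t)$ converge in their finite-dimensional laws. They are asymptotically equicontinuous by B.2 and the uniform convergence of these covariances. They therefore converge in $\ell^\infty(\mathcal H)$ to a tight Gaussian limit. The bootstrap process has the same limit, by the uniform central limit theorem of Giné & Zinn (1991) and because the sample means of $yh$ vanish uniformly. The extra noise in $\hat G_j$ is $O_p(\delta\sqrt{\log(2Jq)})=o_p(1)$, uniformly in $j\le J$. Since $J\to\infty$, both simulated statistics converge in law to $\sup_jG_j^T\Omega_jG_j$.

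The square root of this variable is a continuous seminorm of a tight centered Gaussian element. Its distribution function is positive and log-concave on $(0,\infty)$ (Borell (1974)). By nondegeneracy it vanishes at zero and is everywhere below one. It is therefore continuous and strictly increasing, and the quantiles converge. $\square$

**Proof of Theorem 2.3:** (a) The events priced in Step 2 are disjoint, and their union is the event in Step 1. Each reserve $\epsilon$ is at most $(Jq)^{3/2}n^{-1/4}$. Total initial capital is therefore at most $\alpha$. Under (2), all payoffs are martingale differences.

(b) Put $\chi_{nj}=1\{\max_{i\le j}U_{ni}^T\Omega_iU_{ni}>c_\alpha\}$. A Gaussian quadratic form has no atom at $c_\alpha>0$. By Lemmas 2.1, A.1 and A.2, for each fixed $i$, account $i$ ends with at least $\chi_{ni}-\chi_{n,i-1}-o_p(1)$, where $\chi_{n0}=0$. The other accounts are nonnegative, so $K_n\ge\chi_{nj}-o_p(1)$ for each fixed $j$.

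Also $\lim_j\lim_nE\chi_{nj}=\alpha$. Part (a) and (4) now give

$$\lim_j\limsup_nE|K_n-\chi_{nj}|=0.\tag{9}$$

This proves the Bernoulli limit.

The ergodic theorem gives

$$\log\Lambda_{n,a}=n^{-1/2}\sum_ta_tY_t-\tfrac12Ea_t^2Y_t^2+o_p(1),\tag{10}$$

and successive conditioning gives $E\Lambda_{n,a}^2\le\exp(\|a\|_\infty^2)$. By the Cauchy–Schwarz inequality, (9) holds for $\varphi_n$ under $P_{n,a}$. Le Cam's third lemma shows that $E_{n,a}\chi_{nj}$ tends to

$$P\Big(\max_{i\le j}(G_i+\mu_i)^T\Omega_i(G_i+\mu_i)>c_\alpha\Big).$$

Let $j\to\infty$.

(c) By Lemma A.2, $\chi_n\ge\chi_{nj}-o_p(1)$ for each $j$. If $\limsup E\chi_n\le\alpha$, then (4) gives (9) with $\chi_n$ in place of $K_n$. Hence $E|K_n-\chi_n|\to0$. The converse follows from (a).

(d) By the ergodic theorem and (1), Step 3 eventually returns at least $(2Jqn)^{-1}e^{c\sqrt n}$. $\square$

**Proof of Theorem 3.1:** Put $\Sigma_t(h)=\sum_{s\le t}Y_sh(X_s)$, and let $\|\cdot\|$ be the supremum norm over $\mathcal H$. Then

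$$\frac{\|\Sigma_n\|^2}{n(q+\kappa)}\le T_n\le\frac{q\|\Sigma_n\|^2}{n\kappa}.$$

*Sufficiency.* Given the data, draw independent signs $r_t$ with means $Y_t$. Jensen's inequality gives $E\|\Sigma_n\|\le E\sup_h|\sum_tr_th(X_t)|$. By (2), $r_t$ is fair given $X_1,r_1,\dots,r_{t-1},X_t$. The same joint law is therefore obtained by writing each $X_t$ as a function of the earlier signs and of uniform variables independent of all the signs. Conditioning on the uniforms bounds the last expectation by $R_n$.

*Markets made of episodes.* An episode is determined by a random type from a countable set and finitely many independent fair signs. Each return is a new sign times a magnitude fixed beforehand. Suppose the mean length $\bar L$ is finite, and concatenate independent episodes. The current type and the signs drawn so far form an irreducible positive recurrent Markov chain. Its stationary version defines an efficient market, provided each input is fixed before the corresponding sign is drawn.

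Define the *gain* $\Gamma$ of an episode as $\sup_h|\sum Y_th(X_t)|$, summed over its dates other than the first. In our examples the gains are iid. We claim that

$$P(\|\Sigma_n\|>v/4)\ge1-\exp\big(-\lfloor n/(2\bar L)\rfloor P(\Gamma>v)\big)-16n/v^2-o(1),\tag{11}$$

where the $o(1)$ depends only on the law of the lengths.

Indeed, the first $\lfloor n/(2\bar L)\rfloor$ complete episodes end by date $n$ with probability tending to one. If one of them has gain above $v$, then $\|\Sigma_t\|>v/2$ for some $t\le n$. At the first such date $\sigma$, choose $h$ with $|\Sigma_\sigma(h)|>v/2$. The conditional second moment of $\Sigma_n(h)-\Sigma_\sigma(h)$ is at most $n$. Chebyshev's inequality proves (11).

*Necessity.* Suppose $R_n/\sqrt n$ is unbounded, and choose $L_j$ with $R_{L_j}\ge4^j\sqrt{L_j}$. Write $R=R_{L_j}$. An episode of type $j$ has returns $r_1,\dots,r_{L_j}$, with inputs that attain at least $R/2$ in the definition of $R_{L_j}$. Let $\Gamma'$ be the norm of its full sum, so that $\Gamma\ge\Gamma'-1$.

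By Doob's inequality, its partial sums exceed $16R$ in norm with probability at most $1/16$. At the first such date the overshoot is at most one, and the remaining sum has conditional expected norm at most $R$. Hence $E(\Gamma'-16R)^+\le(1+R)/16\le R/8$. Consequently

$$3R/8\le E\min(\Gamma',16R)\le R/8+16R\,P(\Gamma'>R/8),$$

and so $P(\Gamma'>R/8)\ge1/64$.

Give type $j$ probability $\pi_j\propto2^{-j}/L_j$, so that $\bar L<\infty$. Apply (11) with $n_j=\lceil j/\pi_j\rceil$ and $v_j=R_{L_j}/8-1$. Then $n_jP(\Gamma>v_j)\ge j/64$ and $n_j/v_j^2\to0$. Thus $T_{n_j}\to\infty$ in probability. Under B.2, the critical values $c_n^*$ stay bounded by Lemma A.2. $\square$

**Proof of Theorem 3.2:** An episode of type $(d,N)$ has $d$ stages and starts from the interval $(1/2,1)$. At stage $k$, let $x_k$ be the midpoint of the current interval. Generate $N$ pairs of returns $(x_kr,\,r'/2)$, each with new fair signs $r,r'$. Let $W_k$ be the sum of $r'1\{r=1\}$ over these pairs. Keep the lower half of the interval if $W_k>0$, and the upper half otherwise.

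Let $\theta$ be the midpoint of the final interval. Then $x_k>\theta$ exactly when $W_k>0$. Summing over the episode,

$$\sum_tY_t1\{Y_{t-1}>\theta\}=\tfrac12\sum_{k\le d}W_k^+.$$

The $W_k$ are independent, so this sum has mean at least $cd\sqrt N$ and variance at most $dN$.

All inputs in the episode are multiples of $2^{-d-1}$, while $\theta$ is an odd multiple of $2^{-d-2}$. Let $\psi$ be the logistic function. There is an integer $b(d)$, independent of $N$, such that $\psi(b(d)(x-\theta))$ differs from $1\{x>\theta\}$ by at most $8^{-d}$ at every possible input. There are at most $2^{d+3}$ such inputs $x$, and for each one $E|\sum_tY_t1\{X_t=x\}|\le\sqrt{2dN}$.

Replacing the indicator by the logistic unit thus changes the sum by $o(\sqrt N)$ in mean as $d\to\infty$. For all large $d$ and all $N$, units with weights bounded by $b(d)$ therefore give a gain above $cd\sqrt N$ with probability at least $1/2$.

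(a) Give type $(d,1)$ probability proportional to $d^{-5/2}$. The mean length is finite, and $P(\Gamma>v)\ge cv^{-3/2}$ for large $v$. Taking $v=n^{3/5}$ in (11) shows that $T_n\to\infty$ in probability.

(b) Put $d_j=4^j$ and choose $N_j$ so that $\bar w_n\ge b(d_j)$ for all $n\ge N_j$. Give type $(d_j,N_j)$ probability $\pi_j\propto2^{-j}/(d_jN_j)$. For large $j$ we have $n_j=\lceil j/\pi_j\rceil\ge N_j$. Apply (11) to the class allowed at sample size $n_j$, with $v_j=cd_j\sqrt{N_j}$. Then $n_jP(\Gamma>v_j)\ge j/2$ and $n_j/v_j^2=O(j2^{-j})$. The restricted statistic therefore diverges along $n_j$.

In both cases the bootstrap critical value is at most the unrestricted $c_n^*$, which converges by Lemma A.2. $\square$

**Proof of Theorem 4.1:** Fix directions $a^1,a^2,\dots$ that are dense among all directions in $L_2$ of every market. Rational simple functions on a countable generating algebra will do. Put $U_n=(n^{-1/2}\sum_ta_t^iY_t)_{i\ge1}$. In a market $P$, the sequence $U_n$ converges in law to a Gaussian element $G$ of $\mathbb R^{\mathbb N}$. By (10), the likelihood ratios $\Lambda_{n,a^i}$ converge jointly with it to $\Lambda_i=\exp(G_i-\frac12EG_i^2)$. They are bounded in $L_2$.

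The same expansion, and the distance between two Gaussian shifts, give

$$\lim_nE|\Lambda_{n,a}-\Lambda_{n,a'}|\le\|Y_t(a_t-a_t')\|_2.$$

It therefore suffices to prove (b) for the directions $a^i$. Put $\beta_i(P)=\liminf_nE_{n,a^i}\chi_n$, which is a Borel function of $P$.

*A payoff for each market.* Fix $P$ with $\limsup E\chi_n\le\alpha$. As in Le Cam's representation of limiting tests, pass to a subsequence on which $(U_n,\chi_n)$ converges in law to $(G,\chi)$. Then $g(G)=E(\chi\mid G)$ satisfies $Eg\le\alpha$ and $Eg\Lambda_i\ge\beta_i(P)$ for all $i$.

Fix a countable family $g_1,g_2,\dots$ of continuous $[0,1]$-valued functions of finitely many coordinates, dense in each dimension for locally uniform convergence. Shrink $g$ slightly and approximate it in $L_2$. For each $j$, this gives an index $k$ with

$$Eg_k(G)<\alpha,\qquad Eg_k(G)\Lambda_i>\beta_i(P)-1/j\quad(i\le j).$$

Let $k_j(P)$ be the least such index. It is Borel in $P$.

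*Learning the payoff.* By the ergodic theorem, $P$ is almost surely a measurable function of the infinite sample. Let $\hat k$ be a posterior mode of $k_j(P)$ given the pilot, under the prior $\Pi$. Martingale convergence, as in Doob's consistency theorem, shows that $\hat k=k_j(P)$ eventually, almost surely in $\Pi$-almost every market.

Run Lemma 2.1 with $g_{\hat k}$, the corresponding payoffs $a_t^iY_t$, and their pilot second-moment matrix. If the account costs more than $\alpha$, hold cash instead. Call the final wealth $K_n^j$. This rule satisfies (a).

In almost every market the account is eventually affordable, and Lemma A.1 gives $K_n^j\ge g_{k_j(P)}(U_n)-o_p(1)$. The finitely many dates with unavailable lags do not affect that lemma. Hence, for all large $n$,

$$E_{n,a^i}\min(1,K_n^j)>\beta_i(P)-1/j\quad(i\le j).\tag{12}$$

*Diagonalization.* Choose increasing $n_j$ such that (12) holds for all $n\ge n_j$ outside a set of $\Pi$-measure at most $2^{-j}$. Use $K_n=K_n^j$ for $n_j\le n<n_{j+1}$, and hold cash for $n<n_1$. Part (a) holds for each $n$. By the Borel–Cantelli lemma, almost every market lies in only finitely many of the exceptional sets. This proves (b). $\square$
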